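# Signs Instead of Gadgets: Short Proofs for Verifying ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reluplex paper states two basic results on neural networks with ReLU activations: checking a linear property is NP-complete, and a simplex-based calculus for this task is sound and complete. We give short, self-contained proofs of both. Our hardness reduction uses one ReLU per vertex of a graph and needs no gadget to make the inputs Boolean. Our completeness proof is a single induction and assumes no termination theorem for simplex. It concerns the calculus in which a split records the equation of the chosen phase. The 2017 text omits this equation, and we show that completeness fails without it.

## 1 Introduction

Neural networks increasingly control systems whose failures are costly, and this has created a demand for tools that verify them. Katz et al. [11] introduced one such tool, Reluplex, for networks with the activation function $\mathrm{ReLU}(t)=\max(0,t)$. They stated that the underlying decision problem is NP-complete, and that their calculus for solving it is sound and complete.

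The obstacle in proving hardness is that a network reads real numbers, whereas the problem being reduced is discrete. The usual remedy is to encode the discrete problem for Boolean inputs, and then attach a gadget that excludes all other inputs. The gadget in [11] was faulty, and the corrected proofs [12, 14, 15] repair or replace it.

We drop this step. The set of nodes with a positive value is already a discrete object, whatever the input. Given a graph, consider the network

$$
y=\sum_{v}\mathrm{ReLU}\Big(x_v-\sum_{u\sim v}x_u\Big),\qquad 0\le x_v\le 1, \tag{1}
$$

where $u\sim v$ denotes adjacency. Two adjacent vertices cannot both contribute, since each would need a larger input than the other. Every input therefore selects an independent set.

Our contributions are (i) a gadget-free proof of NP-completeness, whose only non-elementary ingredient is the NP-hardness of Independent Set; (ii) a direct proof of soundness and completeness for Reluplex with the usual splitting rule; and (iii) a counter-example to completeness for the splitting rule as printed in [11].

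Section 2 fixes the definitions. Sections 3 and 4 contain the two proofs, which are independent of each other. Section 5 compares them with earlier work, and Section 6 concludes. The counter-example is in the appendix.

## 2 Background

**Networks and Properties.** In a network $N$, each non-input node computes an affine function of the preceding layer, with rational weights and bias. Hidden nodes then apply ReLU. Our proofs work whether or not output nodes do so too. A *linear atom* has the form $t\bowtie d$, where $t$ is a rational linear combination of variables, $d$ is rational, and ${\bowtie}\in\{\le,=,\ge\}$. A *property* $\varphi=\varphi_1(\vec x)\wedge\varphi_2(\vec y)$ is a conjunction of linear atoms over the inputs and over the outputs. It is *satisfiable on $N$* if it holds for some real $\vec x$ with $\vec y=N(\vec x)$.

**Configurations.** Reluplex takes a conjunction $\phi$ of linear atoms and atoms $y=\mathrm{ReLU}(x)$. A *configuration* is `SAT`, `UNSAT`, or a tuple $\langle\mathcal B,T,l,u,\alpha,R\rangle$. Here $\mathcal B$ is the set of *basic* variables, and the *tableau* $T$ has a row $x_i=\sum_{x_j\notin\mathcal B}T_{i,j}x_j$ for each $x_i\in\mathcal B$. The maps $l,u$ give possibly infinite bounds, and $\alpha$ is an assignment. The set $R$ contains $\langle x,y\rangle$ for each atom $y=\mathrm{ReLU}(x)$.

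To *add* an atom $t\bowtie d$, create a fresh basic variable with value $\alpha(t)$. Its row is $t$, rewritten over the non-basic variables, and $d$ is its lower bound, upper bound, or both, according to $\bowtie$. In the initial configuration, the variables of $\phi$ are non-basic, unbounded and equal to $0$, and all linear atoms of $\phi$ have been added.

A basic variable $x_i$ is *violated with sign* $\sigma=1$ if $\alpha(x_i)<l(x_i)$, and with sign $\sigma=-1$ if $\alpha(x_i)>u(x_i)$. A non-basic $x_j$ then *affords slack* to $x_i$ if

$$
\big(\sigma T_{i,j}>0\ \text{ and }\ \alpha(x_j)<u(x_j)\big)\quad\text{or}\quad\big(\sigma T_{i,j}<0\ \text{ and }\ \alpha(x_j)>l(x_j)\big).
$$

**Derivation Rules.** A *pivot* exchanges a basic $x_i$ with a non-basic $x_j$ for which $T_{i,j}\neq0$. It rewrites $T$ as an equivalent system and leaves $\alpha$ unchanged. An *update* changes the value of one non-basic variable and recomputes the basic ones from $T$. The rules of [11] are as follows.

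- $\mathsf{Pivot}_1,\mathsf{Pivot}_2$: pivot a violated variable with one that affords it slack.
- $\mathsf{Update}$: update an out-of-bounds non-basic variable to any value within its bounds.
- $\mathsf{Update}_b,\mathsf{Update}_f$: if $\alpha$ breaks $\langle x,y\rangle\in R$, update a non-basic $x$ to $\alpha(y)$, provided $\alpha(y)\ge0$, or a non-basic $y$ to $\mathrm{ReLU}(\alpha(x))$.
- $\mathsf{PivotForRelu}$: pivot a basic variable that occurs in $R$.
- $\mathsf{deriveLowerBound},\mathsf{deriveUpperBound}$: tighten a bound of a basic variable to the one implied by its row and the bounds of the non-basic variables.
- $\mathsf{Failure}$: derive `UNSAT` if some violated variable is afforded no slack.
- $\mathsf{ReluSuccess}$: derive `SAT` if $\alpha$ satisfies all bounds and all pairs in $R$.
- $\mathsf{ReluSplit}$: if $\langle x,y\rangle\in R$ and $l(x)<0<u(x)$, create two children, the first with $u(x):=0$ and the second with $l(x):=0$.

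Applying rules to leaves grows a tree from the initial configuration. A finite tree is a *witness* if some leaf is `SAT`, and a *refutation* if every leaf is `UNSAT`. *Soundness* means that only satisfiable formulas have witnesses and only unsatisfiable ones have refutations. *Completeness* means that every formula has one or the other.

**The Phase Equations.** A split is meant to make a ReLU linear, but the rule above does not constrain $y$. We therefore extend it as follows:

> $(\ast)$ For every $y'$ with $\langle x,y'\rangle\in R$, the split also adds $y'=0$ to the first child and $y'=x$ to the second.

Splitting with these equations is standard [2, 8]. Some correction is unavoidable (see Section I of the appendix), and we make no other.

## 3 Satisfiability on a Network Is NP-Complete

**Claim 1.** *Deciding whether a given property is satisfiable on a given network is NP-complete. It remains NP-hard for networks with one hidden layer, one output, no biases, and weights in $\{-1,0,1\}$.*

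*Proof. Membership.* Write the value of each node, before any activation, as $p-q$ with $p,q\ge0$ and $pq=0$. The ReLU of this value is then $p$. Turn each inequality of $\varphi$ into an equation using a non-negative slack variable, and clear denominators. The problem becomes

$$
Az=c,\qquad z\ge0,\qquad pq=0\ \text{ for each node},
$$

where $z$ lists all these variables, and $A,c$ are integral and of polynomial size.

If there is a solution, take one with the fewest non-zero entries. The columns of $A$ at these entries are linearly independent. Otherwise $Aw=0$ for some $w$ that has a positive entry and vanishes wherever $z$ does. Then $z-tw$, with $t=\min\{z_i/w_i: w_i>0\}$, is non-negative, keeps every zero of $z$ and gains another, so it is a sparser solution. By Cramer's rule, each non-zero entry of $z$ is thus a quotient of two subdeterminants of $(A\mid c)$. Hence $z$ has polynomially many bits and serves as a certificate.

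*Hardness.* It is NP-hard to decide, given a simple graph $G$ and an integer $k$, whether $G$ has an independent set of size at least $k$ (this is Clique [10] in the complement graph). Build the network (1), and let $\varphi$ require $0\le x_v\le1$ for all $v$, and $y\ge k$. This takes polynomial time.

If $S$ is independent and $|S|\ge k$, let $\vec x$ be its indicator vector. Each $v\in S$ contributes $1$ to (1), so $y\ge k$.

Conversely, suppose $\vec x$ satisfies $\varphi$, and let $S$ be the set of vertices whose contribution is positive. Each contributes at most $1$, so $|S|\ge k$. If $u,v\in S$ were adjacent, we would have both $x_v>x_u$ and $x_u>x_v$. So $S$ is independent. ∎

**Example.** On the path $a\sim b\sim c$, the input $(0.9,0.2,0.6)$ produces the hidden values $(0.7,0,0.4)$. No input is Boolean, yet the positive nodes form the independent set $\{a,c\}$.

**Starting from 3-SAT.** The simplification does not depend on changing the source problem. Given a CNF formula, leave the inputs unconstrained, and for each clause $C$ require

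$$
y_C=\sum_{x_i\in C}\mathrm{ReLU}(x_i)+\sum_{\neg x_i\in C}\mathrm{ReLU}(-x_i)\ \ge\ 1 .
$$

A satisfying assignment, written with values $\pm1$, meets these requirements. Conversely, if they are met then each $y_C$ has a positive summand. Making $x_i$ true exactly when $x_i>0$ then satisfies every clause.

## 4 Reluplex with Phase Equations Is Sound and Complete

The assignment $\alpha$ satisfies $T$ initially, and this is preserved by pivoting, updating and adding atoms. We assume it throughout.

**Lemma 1.** *Let $x_i$ be violated with sign $\sigma$, and let $\beta$ satisfy $T$ and the bounds of $x_i$. Then some non-basic $x_j$ has*

$$
\sigma T_{i,j}\big(\beta(x_j)-\alpha(x_j)\big)>0. \tag{2}
$$

*If $\beta$ satisfies the bounds of this $x_j$, then $x_j$ affords slack to $x_i$.*

*Proof.* Over all non-basic $x_j$, the left-hand sides of (2) sum to $\sigma(\beta(x_i)-\alpha(x_i))>0$. For the second part, $\sigma T_{i,j}>0$ gives $\alpha(x_j)<\beta(x_j)\le u(x_j)$, and $\sigma T_{i,j}<0$ gives $\alpha(x_j)>\beta(x_j)\ge l(x_j)$. ∎

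Call a configuration *ready* if $l\le u$ and all non-basic variables are within bounds. For a set $V$ of variables, a *step in $V$* applies $\mathsf{Pivot}_1$ or $\mathsf{Pivot}_2$ to two variables of $V$, and then applies $\mathsf{Update}$ to the one that became non-basic. Steps preserve readiness. Outside $V$, basic variables stay basic, and non-basic variables stay non-basic and keep their values.

A violated variable of $V$ is *stuck in $V$* if no variable of $V$ affords it slack. The set $V$ is *settled* if all its variables are within bounds, or one of them is stuck in $V$.

**Lemma 2.** *From a ready configuration, any set $V$ can be settled by at most $|V|$ steps in $V$.*

*Proof.* We use induction on $|V|$. If $V$ is already settled, as the empty set is, no step is needed. Otherwise some $z\in V$ is out of bounds. By readiness $z$ is basic, and since it is not stuck, some $z'\in V$ affords it slack. Put $W=V\setminus\{z\}$.

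*First attempt.* Settle $W$ by induction. The variable $z$ stays basic and so affords no slack. Thus a variable stuck in $W$ is also stuck in $V$, and if there is one we are done. Otherwise we have reached an assignment $\beta$ that is within bounds on $W$. Remember $\beta$ and discard this attempt.

*Second attempt.* From the starting configuration, pivot $z$ with $z'$, and update $z$ to the point of $[l(z),u(z)]$ nearest to $\beta(z)$. Then settle $W$ by induction, which does not move $z$. This takes at most $|V|$ steps in all. Let $T,\alpha$ be the resulting tableau and assignment. Since pivots preserve solutions, $\beta$ satisfies $T$.

If $W$ is now within bounds, so is $V$. Otherwise some $x_i$ is stuck in $W$, with sign $\sigma$, and Lemma 1 gives a non-basic $x_j$ satisfying (2). This $x_j$ is not in $W$, because it would then afford slack. Nor is it outside $V$, because then neither attempt would have moved it, giving $\beta(x_j)=\alpha(x_j)$. Hence $x_j=z$.

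Recall that $\alpha(z)$ is the in-bounds value nearest to $\beta(z)$. If $\sigma T_{i,j}>0$, then (2) gives $\beta(z)>\alpha(z)$, so $\alpha(z)=u(z)$. If $\sigma T_{i,j}<0$, it gives $\beta(z)<\alpha(z)$, so $\alpha(z)=l(z)$. In both cases $z$ affords no slack, and $x_i$ is stuck in $V$. ∎

**Claim 2.** *The calculus with $(\ast)$ is sound.*

*Proof.* For a tuple $s$, let $M(s)$ be the set of assignments to the variables of $\phi$ that extend to a solution of the tableau, bounds and ReLU pairs of $s$. At the root, these are the models of $\phi$.

For every rule except $\mathsf{Failure}$ and $\mathsf{ReluSuccess}$, the set $M(s)$ is the union of the sets of the children. Indeed, updates change only $\alpha$, pivots give equivalent tableaus, and derived bounds are implied. A split separates $x\le0$ from $x\ge0$, and on each side the added equations follow from $R$.

So the models of $\phi$ are the union of the sets $M(s)$, where $s$ ranges over the last tuples of the branches. If $\mathsf{ReluSuccess}$ applies to $s$, then $\alpha$ gives an element of $M(s)$. If $\mathsf{Failure}$ applies, then $M(s)$ is empty by Lemma 1. ∎

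**Claim 3.** *The calculus with $(\ast)$ is complete.*

*Proof.* First apply $\mathsf{ReluSplit}$ for as long as possible. Each ReLU argument starts unbounded, so it is split exactly once on each branch. By $(\ast)$, the tableau and bounds of each leaf imply all the ReLU atoms.

Each leaf is ready: splitting preserves $l\le u$, and the non-basic variables are those of $\phi$, whose values and finite bounds are all $0$. Apply Lemma 2 at each leaf, with $V$ the set of all variables. If they end within bounds, $\mathsf{ReluSuccess}$ applies. If one is stuck, $\mathsf{Failure}$ applies. We obtain a finite tree in which every leaf is `SAT` or `UNSAT`, that is, a witness or a refutation. ∎

## 5 Related Work

Sälzer and Lange [15] found two gaps in the NP-completeness proof of [11]: the discretization gadget accepts all of $[0,1]$, and the size of the certificate is not bounded. They repair both, and note that the journal version [12] also repairs the gadget. Nguyen [14] streamlines their construction with a "tent" gadget, and formalizes reductions from 3-SAT, 0-1 integer programming and Vertex Cover. Both [14] and [15] prove a lemma that forces Boolean inputs and then encode the discrete constraints separately. In contrast, (1) has a single kind of hidden node and needs no such lemma (see Table 1).

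*Table 1. Reductions to one hidden layer and one output, for $n$ variables or vertices and $m$ clauses or edges.*

| Proof | Source problem | ReLUs | Biases | Discretization lemma |
|---|---|---|---|---|
| [15] | 3-SAT | $2n+m$ | yes | yes |
| [14] | 3-SAT | $n+m+1$ | yes | yes |
| [14] | Vertex Cover | $n+m+2$ | yes | yes |
| Claim 1 | Independent Set | $n$ | no | no |

For membership, [14, 15] guess the phases and invoke polynomial-time linear programming. They also deduce small certificates from known polyhedral bounds. Our argument is the textbook one for basic feasible solutions, applied directly to the ReLU system.

Froese, Grillo and Skutella [5] prove hardness for every input region with non-empty interior. They reduce from a weighted cut problem, and handle real inputs by decomposing them into cut vectors. Jordan and Dimakis [9] use Independent Set to show that Lipschitz constants of ReLU networks are hard to approximate. Their reduction is a precedent for letting a node weigh a vertex against its neighbours. Continuous formulas for the independence number go back to Motzkin and Straus [13], and (1) is a piecewise-linear relative of the formulas over the cube in [1, 3]. We have not seen the present argument in the verification literature.

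The plan of Section 4, tracking solutions down the tree and splitting eagerly, comes from [11]. That proof uses three lemmas for soundness and cites Bland's termination theorem [4] for completeness. We use one set identity for the former and prove Lemma 2 for the latter. Lemma 1 is a standard observation. Lemma 2 adapts to two-sided bounds the deletion–contraction induction familiar from linear programming [4, 6]. The existence of short pivot sequences is due to Fukuda and Terlaky [7], and we claim no novelty for the bound on the number of steps.

## 6 Conclusion and Next Steps

Hardness of ReLU verification can be read from the signs of the hidden nodes, without making any input Boolean. Soundness and completeness of Reluplex follow from one observation about a tableau row and one induction, once splits record their phase equations. The derivation in Lemma 2 is short, but the recursion that finds it may take exponential time. A natural next step is to mechanize both proofs and compare the first with the formalization in [14].

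## References

1. J. Abello, S. Butenko, P. Pardalos, M. Resende. Finding independent sets in a graph using continuous multivariable polynomial formulations. *J. Global Optim.* 21, 2001.
2. A. Albarghouthi. *Introduction to Neural Network Verification.* arXiv:2109.10317.
3. B. Balasundaram, S. Butenko. On a polynomial fractional formulation for independence number of a graph. *J. Global Optim.* 35, 2006.
4. R. Bland. New finite pivoting rules for the simplex method. *Math. Oper. Res.* 2, 1977.
5. V. Froese, M. Grillo, M. Skutella. Complexity of deciding injectivity and surjectivity of ReLU neural networks. arXiv:2405.19805.
6. K. Fukuda, T. Matsui. Elementary inductive proofs for linear programming. *RIMS Kôkyûroku* 680, 1989.
7. K. Fukuda, T. Terlaky. On the existence of a short admissible pivot sequence for feasibility and linear optimization problems. *Pure Math. Appl.* 10(4), 2000.
8. O. Isac, C. Barrett, M. Zhang, G. Katz. Neural network verification with proof production. *FMCAD*, 2022. arXiv:2206.00512.
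9. M. Jordan, A. Dimakis. Exactly computing the local Lipschitz constant of ReLU networks. *NeurIPS*, 2020. arXiv:2003.01219.
10. R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
11. G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*, 2017. Extended version: arXiv:1702.01135.
12. G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: A calculus for reasoning about deep neural networks. *Formal Methods Syst. Des.* 60, 2022.
13. T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.
14. T. Nguyen. Understanding the NP-completeness of ReLU neural network verification: Unified reductions and Lean 4 formalization. arXiv:2612.42414.
15. M. Sälzer, M. Lange. Reachability in simple neural networks. *Fundam. Inform.* 189(3–4), 2022. arXiv:2203.07941.

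# Appendix

## I The Calculus without Phase Equations Is Sound but Incomplete

**Claim 4.** *The rules as printed in [11] are sound, but they yield neither a witness nor a refutation for*

$$
x=1\ \wedge\ y=2\ \wedge\ y=\mathrm{ReLU}(x).
$$

*Proof.* The proof of Claim 2 also applies when splits add no equations. So the printed rules are sound, and this unsatisfiable formula has no witness.

Now define $M(s)$ using only the tableau and the bounds. Since the printed split merely separates $x\le0$ from $x\ge0$, the union property in that proof still holds. By Lemma 1, $\mathsf{Failure}$ still requires $M(s)=\emptyset$. The point $(x,y)=(1,2)$ belongs to the set at the root, so every finite tree has a branch that does not end in `UNSAT`. ∎
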